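# Minimum-Volume Confidence Ellipsoids for Multiple Quantiles under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint confidence ellipsoids for $k$ quantiles under $\varepsilon$-local differential privacy can be built from private reports of the interval containing each observation. At the true quantiles, the law of this interval label is known in advance, since it consists of the gaps between the target levels. The randomizers in use ignore it. We ask when adapting the randomizer to the levels gives a smaller ellipsoid.

We prove that $(k+1)$-ary randomized response is exactly optimal if and only if $e^{2\varepsilon}-1$ times the sum of the two smallest gaps is at least $k-2$. For large $k$, a two-stage unary encoding is asymptotically optimal, uniformly over all grids. Dense grids show a phase transition: symmetric randomizers can attain the optimum exactly when the chi-square divergence of the gaps from uniform is at most $4e^\varepsilon/(e^\varepsilon-1)^2$. For equally spaced levels in a subrange we find the limiting optimum in closed form. It needs up to four times fewer users than optimized unary encoding. Finally, on the uniform grid, the efficiencies of any oracle for volume and for mean squared rank error sum to at most $1+o(1)$.

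## 1 Introduction

A distribution is often summarized by several quantiles, and their joint uncertainty by a confidence ellipsoid. Volume is the classical measure of the size of such a region [8]. It suits quantiles particularly well. The unknown densities at the targets enter the volume only through a common factor, so a design that minimizes it for one population minimizes it for all.

Under local differential privacy (LDP), the server sees only a randomized version of each record [18, 7], and the design variable is the randomizer. Hu and Liu [5], extending the single-quantile method of [11], ask each user for a private report of the interval between current estimates that contains the user's value. Any frequency oracle can be used for this report. They show that the oracle affects the limiting ellipsoid through one matrix, and propose the trace and the log-determinant as criteria for comparing oracles. They work out four standard examples, including $(k+1)$-ary randomized response (kRR) and optimized unary encoding (OUE) [17], but do not optimize either criterion.

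Exactly optimal randomizers are known mainly in two settings. The first is that of scalar utilities, where the problem reduces to a linear program over staircase mechanisms [6]; see [15] for scalar Fisher information and [13] for a recent geometric treatment. The second is that of permutation-invariant problems. There, subset selection is optimal for mutual information at the uniform law and for minimax frequency estimation [16, 19, 14]. On large alphabets it has the same leading variance per category as OUE, namely $4e^\varepsilon/(e^\varepsilon-1)^2$.

Less is known at a nonuniform law. The Fisher information matrix was studied as a utility in [12], and [1] tunes a restricted family of randomized responses to a running estimate. For quantiles, [10] uses the known levels to improve the decoder and leaves the randomizer unchanged.

The volume problem lies outside both solved settings. Its objective is a nonlinear function of a matrix, and the label law is usually not uniform, so there is no symmetry to exploit. It also has a feature that frequency estimation lacks: the label law is known before any data are collected. This suggests our question. *Which oracle gives the smallest ellipsoid, and when must it depend on the target levels?*

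We obtain the following answers.

- We give a necessary and sufficient condition for kRR to be optimal among all oracles, for every $k$, every grid and every $\varepsilon$. It holds in all the experiments of [5] except those with $\varepsilon=1$.
- We introduce a two-stage unary encoding whose parameters solve a convex program of polynomial size. It is asymptotically optimal as $k\to\infty$, uniformly over grids.
- We find the exact threshold beyond which every symmetric randomizer is suboptimal on a dense grid. For equally spaced levels in a subrange, such as a tail, we compute the limiting optimum explicitly.
- We determine the limiting trade-off between the determinant and trace criteria on the uniform grid. No oracle improves on dividing the users between the two goals.

Section 2 sets up the design problem and describes the new oracle. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. All proofs are in Appendix A.

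## 2 Methodology

**Definition 1** (Local differential privacy)**.** *A randomizer $\mathcal R$ is $\varepsilon$-LDP if $\mathcal R(A\mid c)\le e^\varepsilon\mathcal R(A\mid c')$ for all inputs $c,c'$ and all measurable sets $A$ of reports.*

Throughout, $\varepsilon>0$ is fixed, $C_\varepsilon$ denotes constants depending only on $\varepsilon$, and

$$d=k+1,\qquad \theta=e^\varepsilon-1,\qquad \nu=\frac{4e^\varepsilon}{(e^\varepsilon-1)^2}.$$

**Problem setup.** Fix levels $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=1$. Let $Q_1<\dots<Q_k$ be the corresponding quantiles of a distribution function $F$ with density $f$. The label $C=\sum_j\mathbf 1\{X>Q_j\}$ of an observation $X$ has the known law

$$p_c=\tau_{c+1}-\tau_c,\qquad c=0,\dots,k.$$

We call the $d$ label values cells. Define the $k\times d$ prefix and difference matrices by $(Px)_j=\sum_{c<j}x_c$ and $(\Delta x)_j=x_{j-1}-x_j$. They satisfy $P\Delta^\top=I$. We optimize over the whole class of oracles considered in [5].

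**Assumption 1** (One-hot oracle)**.** *An oracle $\mathcal O=(\mathcal R,\phi)$ consists of an $\varepsilon$-LDP randomizer on $\{0,\dots,k\}$, with any report space, and a bounded $\mathbb R^d$-valued decoder $\phi$. Under $\mathcal R(\cdot\mid c)$, the mean of $\phi$ is the unit vector $\boldsymbol e_c$.*

**The volume criterion.** Let $C\sim p$ and $Y\sim\mathcal R(\cdot\mid C)$, and put $\Sigma_{\mathcal O}=\operatorname{Cov}\{P\phi(Y)\}$. The averaged estimator of [5] has asymptotic covariance $D^{-1}\Sigma_{\mathcal O}D^{-1}$, where $D=\operatorname{diag}\{f(Q_j)\}$. With $n$ users, the Wald ellipsoid therefore has volume proportional to

$$n^{-k/2}(\det\Sigma_{\mathcal O})^{1/2}\Big/\prod_jf(Q_j).$$

The self-normalized ellipsoid has a further random factor, whose limit law does not depend on the oracle. We define

$$V(\mathcal O)=(\det\Sigma_{\mathcal O})^{1/k},\qquad V_*=\inf_{\mathcal O}V(\mathcal O).$$

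The number of users needed for a given volume is proportional to $V(\mathcal O)$. The limit theory of [5] only motivates this criterion. Our results are statements about $\Sigma_{\mathcal O}$, and their proofs do not use that theory.

**Likelihood vectors.** For a randomizer $\mathcal R$, let $u_c$ be the density of $\mathcal R(\cdot\mid c)$ with respect to the law of $Y$. The random vector $u=u(Y)$ satisfies

$$\mathbb Eu=\mathbf 1,\qquad u\in\mathcal U:=\{x\in(0,\infty)^d:\ p^\top x=1,\ \max_cx_c\le e^\varepsilon\min_cx_c\}. \tag{1}$$

Conversely, any law satisfying (1) defines an $\varepsilon$-LDP randomizer, obtained by tilting that law by $u_c$ on input $c$. Put

$$M=\mathbb E[uu^\top],\qquad J=\Delta M\Delta^\top.$$

If a randomizer is selected by a public coin, these matrices are averaged accordingly.

We call a randomizer *symmetric* if its likelihood vector under the uniform label law has exchangeable coordinates. Examples are kRR, OUE, subset selection, and local hashing with a fully random hash.

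**Two-stage unary encoding.** A *design* is a random pair $(m,w)\in(0,\infty)\times\mathbb R^d$, taking finitely many values $(m^l,w^l)$ with probabilities $\lambda_l$, such that

$$m\le w_c\le e^\varepsilon m\ \text{ for all }c,\qquad p^\top w=1,\qquad \mathbb Ew=\mathbf 1. \tag{2}$$

These conditions force $e^{-\varepsilon}\le m\le1$. Define

$$I_c=\mathbb E[(w_c-m)(e^\varepsilon m-w_c)],\qquad \Lambda(p)=\inf_{\text{designs}}\Big(\prod_{c=0}^kI_c\Big)^{-1/d}. \tag{3}$$

**Algorithm 1** Two-stage unary encoding

*Require:* a design with all $I_c>0$, and the user's label $c$.

1. The user draws an index $l$ with probability $\lambda_lw^l_c$.
2. The user sets $q_i^l=(w_i^l-m^l)/(\theta m^l)$ for $i=0,\dots,k$.
3. The user draws independent bits with $\mathbb P(Z_i=1)=q^l_i$ for $i\ne c$ and $\mathbb P(Z_c=1)=e^\varepsilon m^lq^l_c/w^l_c$, and sends $(l,Z)$.
4. The server decodes $\phi_i=\theta m^l(Z_i-q_i^l)/I_i$.

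The index $l$ already carries information about the label. The bit probabilities are chosen so that the complete report is still $\varepsilon$-LDP.

The *constant design* is $w=\mathbf 1$ and $m=m_0:=(1+e^{-\varepsilon})/2$. It gives exactly OUE, with $I_c=1/\nu$. Since $I_c\le\theta^2/4$ for every design,

$$4/\theta^2\le\Lambda(p)\le\nu. \tag{4}$$

For prescribed values $m^l$, maximizing $\sum_c\log I_c$ is a convex program. In the variables $\lambda_l$ and $z^l=\lambda_lw^l$ the constraints are linear, and

$$I_c=\sum_l\big\{(e^\varepsilon+1)m^lz^l_c-e^\varepsilon(m^l)^2\lambda_l-(z^l_c)^2/\lambda_l\big\}$$

is concave.

## 3 Theoretical results

We begin by eliminating the decoder and verifying the new oracle. We then treat finite $k$, large $k$, and the comparison with the trace criterion. The first proposition is the Cramér–Rao argument in the form we need.

**Proposition 1** (Best decoder)**.** *For every randomizer, $\det J=\det M$. An unbiased decoder exists if and only if $M$ is invertible. In that case every unbiased decoder satisfies $\mathbb E[\phi\phi^\top]\succeq M^{-1}$ and $\Sigma_{\mathcal O}\succeq J^{-1}$, with equality for $\phi=M^{-1}u$. Consequently $V_*^{-k}=\max_{\mathcal R}\det M$.*

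**Proposition 2** (Privacy and second moments)**.** *Algorithm 1 satisfies Assumption 1. The matrix $\mathbb E[\phi\phi^\top]$ is diagonal, with entries at most $(1+\theta p_c)/I_c$, and*

$$\det\Sigma_{\mathcal O}\le C_\varepsilon\prod_{c=0}^kI_c^{-1}.$$

*For OUE, $\nu\le V(\mathrm{OUE})\le\nu+2/k$ on every grid.*

Recall that kRR reports the true label with probability $e^\varepsilon/(e^\varepsilon+k)$ and each other label with probability $1/(e^\varepsilon+k)$. Let $p_{(1)}\le p_{(2)}$ be the two smallest gaps.

**Theorem 1** (Exact optimality of randomized response)**.** *For every $k\ge1$, every grid and every $\varepsilon>0$, kRR attains $V_*$ if and only if*

$$(e^{2\varepsilon}-1)\,(p_{(1)}+p_{(2)})\ \ge\ k-2. \tag{5}$$

*In that case*

$$V_*^k=\frac{(e^\varepsilon+k)^{k-1}}{\theta^{2k}}\prod_{c=0}^k(1+\theta p_c).$$

*If (5) is strict, the likelihood vector of every optimal randomizer has the same law as that of kRR. If (5) fails, kRR is strictly improved by merging the two smallest cells for a small public fraction of the users.*

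Thus kRR is always optimal for one or two quantiles. On the uniform grid, (5) reads $e^{2\varepsilon}\ge k(k-1)/2$, which is the range where the optimal subset size in [19] is one. Theorem 1 shows that away from uniformity the answer depends on just two gaps, and they need not be adjacent.

For fixed $\varepsilon$, condition (5) fails once $k$ is large. The next theorem covers that regime with no assumption on the grid.

**Theorem 2** (Optimal volume on an arbitrary grid)**.** *For every $k$ and every grid,*

$$|\log V_*-\log\Lambda(p)|\le C_\varepsilon\sqrt{\frac{\log d}{d}}.$$

*Let $r\ge2$ be even. Maximize $\sum_c\log I_c$ over designs whose values $m^l$ are the $r+1$ equally spaced points from $e^{-\varepsilon}$ to $1$. With the resulting design, Algorithm 1 satisfies*

$$V(\mathcal O)\le V_*\exp\Big\{C_\varepsilon\Big(\frac1r+\sqrt{\frac{\log d}{d}}\Big)\Big\}.$$

This program has $O(rk)$ variables, whereas optimization over staircase mechanisms has $2^{k+1}$.

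We can now decide when the grid matters. Let $\chi^2(p)=d\sum_cp_c^2-1$ be the chi-square divergence of the gaps from uniform. For a continuous increasing bijection $T$ of $[0,1]$, let $\chi^2(T)=\int_0^1(T'-1)^2$ if $T$ is absolutely continuous, and $\chi^2(T)=\infty$ otherwise.

**Theorem 3** (Phase transition)**.** *For every grid, $\Lambda(p)=\nu$ if and only if $\chi^2(p)\le\nu$. For the grids $\tau_j=T(j/d)$, the following hold as $k\to\infty$.*

*(i) The infimum of $V(\mathcal O)$ over all symmetric randomizers and all decoders tends to $\nu$.*

*(ii) If $\chi^2(T)\le\nu$, then $V_*\to\nu$.*

*(iii) If $\chi^2(T)>\nu$, then $\limsup V_*<\nu$. A design with two values already achieves a strict improvement.*

The constant $\nu$ therefore plays two roles. It is the variance of OUE, and it is also the largest chi-square divergence at which that variance is optimal. Below the threshold, knowing the label law is of no use to first order. Above it, one extra private bit, hinting at whether the user's cell has large or small probability, beats every symmetric randomizer.

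**Example 1: levels concentrated near zero.** For $\tau_j=(j/d)^2$ we have $\chi^2(T)=1/3$. Hence OUE is asymptotically optimal exactly when $\varepsilon\le2\log(2+\sqrt3)\approx2.63$.

For the most common nonuniform grids, the variational problem can be solved. For $0\le\beta<1$, put $a=1-\beta+\beta e^\varepsilon$ and $b=1-\beta+\beta e^{-\varepsilon}$, and define

$$\nu_\beta=\begin{cases}\dfrac{(\sqrt a+\sqrt b)^2}{\sinh^2\varepsilon}, & (e^\varepsilon+1)a\ge\theta^2,\\[3mm] \dfrac{(\sqrt a+\sqrt{e^\varepsilon+1})^2}{\theta^2}, & (e^\varepsilon+1)a<\theta^2.\end{cases} \tag{6}$$

The two expressions agree on the boundary, so $\nu_\beta$ is continuous in $\beta$.

**Theorem 4** (Equally spaced levels in a subrange)**.** *Suppose that all but $o(k)$ of the cells have a common probability, and that the total probability of these equal cells tends to $\beta\in[0,1)$. This holds, for example, for equally spaced levels with $\tau_k-\tau_1\to\beta$. Then*

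$$V_*\to\nu_\beta<\nu.$$

*Moreover, $\Lambda(p)\ge\nu_0>\nu/4$ for every grid, and $\nu/\nu_0\to4$ as $\varepsilon\to\infty$.*

So $\nu/\nu_0$ is the largest limiting gain over OUE on any sequence of grids.

**Example 2: many levels in a far tail.** Take $\beta$ near zero and $\varepsilon$ large. Under the optimal design, a user in the tail almost always sends a unary vector. A user outside the tail sends one with probability about $e^{-\varepsilon/2}$, and otherwise sends a blank report. False bits in a unary vector also have probability about $e^{-\varepsilon/2}$.

Overall, false bits occur at rate about $e^{-\varepsilon}$, as in OUE. The true bit, however, survives with probability near one instead of one half. This explains the factor four. It does not contradict the minimax results [19, 14], because the randomizer is adapted to one label law.

We finally compare volume with the trace criterion, taken on the rank scale so that it too is free of $F$. Let $A(\mathcal O)=k^{-1}\operatorname{tr}\Sigma_{\mathcal O}$. This is the average asymptotic variance of the rank errors $F(\widehat Q_j)-\tau_j$. Let $A_*$ be its minimum, and define the efficiencies

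$$e_V(\mathcal O)=V_*/V(\mathcal O),\qquad e_A(\mathcal O)=A_*/A(\mathcal O).$$

**Theorem 5** (Volume against mean squared error)**.** *Let $\tau_j=j/d$. For every $t\in[0,1]$, some oracle has $e_V\ge t$ and $e_A\ge1-t$. As $k\to\infty$,*

$$\sup_{\mathcal O}\{e_V(\mathcal O)+e_A(\mathcal O)\}\to1.$$

In particular, a sequence of oracles that is asymptotically optimal for one criterion has efficiency tending to zero for the other. The best compromise needs twice the optimal number of users for each.

The proof shows along the way that $A_*\sim\nu\log^2k/\pi^2$. Logarithmic costs of this kind are familiar from range queries and distribution functions [2, 3, 9]. The factor $1/\pi$ comes from the spectrum of the prefix matrix, as in continual counting [4].

## 4 Numerical comparisons

The tables evaluate the formulas above. No simulation is involved.

Table 1: Smallest privacy parameter at which kRR has minimum volume among all oracles.

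| Levels | $k$ | Threshold for $\varepsilon$ |
|---|---|---|
| Any one or two levels | 1, 2 | none |
| Quartiles | 3 | $\tfrac12\log3\approx0.549$ |
| $(0.1,0.25,0.5,0.75,0.9)$ | 5 | $\log4\approx1.386$ |
| Deciles | 9 | $\log6\approx1.792$ |
| Percentiles | 99 | $\tfrac12\log4851\approx4.243$ |

The three middle rows are the grids used in [5]. In the experiments there with $\varepsilon=2$ or $3$, no oracle would have given a smaller limiting ellipsoid. At $\varepsilon=1$, kRR on the five-level grid is improved by occasionally giving the lowest and highest cells the same label.

Table 2: Limiting ratio $\nu/\nu_\beta$ of the users needed by OUE to those needed by the optimal oracle, for equally spaced levels in a range of length $\beta$.

| $\beta$ | $\varepsilon=1$ | $\varepsilon=2$ | $\varepsilon=3$ | $\varepsilon=5$ |
|---|---|---|---|---|
| 0.5 | 1.06 | 1.21 | 1.31 | 1.36 |
| 0.1 | 1.21 | 1.69 | 2.03 | 2.26 |
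| 0 | 1.27 | 1.95 | 2.57 | 3.40 |

The baseline in Table 2 is OUE with its usual decoder. These grids have cells of nonvanishing probability, so a better decoder can recover part of the gain. In the setting of Theorem 3, the whole gain is due to the randomizer.

## 5 Concluding remarks

We asked when the known law of the interval label should influence the randomizer. It should not when (5) holds. To first order it also should not on dense grids with chi-square divergence at most $\nu$. Beyond that divergence it must, and a two-stage unary encoding attains the limiting optimum. The choice of criterion matters as well, since on fine uniform grids no oracle is nearly optimal for both volume and rank error.

Theorem 1 is exact for each $k$. When (5) fails, we determine the optimum only up to the error in Theorem 2, whose constant depends on $\varepsilon$. Our limits in $k$ concern asymptotic covariances, so the number of users tends to infinity first. We make no claim about finite-sample coverage. The exact optimum for small $k$ below the threshold (5), and the analogue of Theorem 5 for density-weighted traces, remain open.

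## References

[1] S. Aydin and S. Yıldırım. Bayesian frequency estimation under local differential privacy with an adaptive randomized response mechanism. arXiv:2405.07020, 2024.

[2] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *Proceedings of the VLDB Endowment*, 12(10), 2019.

[3] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *Symposium on Theory of Computing*, 2020.

[4] M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. In *Symposium on Discrete Algorithms*, 2023.

[5] Q. Hu and Y. Liu. Inference for multiple quantiles under local differential privacy. In *Advances in Neural Information Processing Systems*, 2026.

[6] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17, 2016.

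[7] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3):793–826, 2011.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[9] Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[10] Y. Liu and Q. Hu. Infinite quantiles inference under local differential privacy. arXiv:2611.01353, 2026.

[11] Y. Liu, Q. Hu, L. Ding, and L. Kong. Online local differential private quantile inference via self-normalization. In *International Conference on Machine Learning*, 2023.

[12] M. Lopuhaä-Zwakenberg, B. Škorić, and N. Li. Fisher information as a utility metric for frequency estimation under local differential privacy. In *Workshop on Privacy in the Electronic Society*, 2022.

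[13] S.-H. Nam, H.-Y. Park, and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319, 2026.

[14] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

[15] L. Steinberger. Efficiency in local differential privacy. *The Annals of Statistics*, 52(5):2139–2166, 2024.

[16] S. Wang, L. Huang, P. Wang, Y. Nie, H. Xu, W. Yang, X.-Y. Li, and C. Qiao. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025, 2016.

[17] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security Symposium*, 2017.

[18] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

[19] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 64(8), 2018.

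## A Proofs

For $x\in\mathbb R^d$, write $\bar x=d^{-1}\sum_cx_c$ and $\operatorname{var}(x)=d^{-1}\sum_c(x_c-\bar x)^2$. A mixture of designs is a design, and each $I_c$ is affine under mixing.

### A.1 Auxiliary lemmas

The first lemma is a form of the Kantorovich inequality.

**Lemma 1.** *For $x\in\mathbb R^d$ and $m\in\mathbb R$,*

$$\frac1d\sum_c(x_c-m)(e^\varepsilon m-x_c)\le\frac{\bar x^2}{\nu}-\operatorname{var}(x).$$

*In particular, $\operatorname{var}(x)\le\bar x^2/\nu$ if $x$ is positive and $\max_c x_c\le e^\varepsilon\min_c x_c$.*

*Proof.* The left side equals $(\bar x-m)(e^\varepsilon m-\bar x)-\operatorname{var}(x)$. The first term is largest at $m=m_0\bar x$, where it equals $\bar x^2/\nu$. For the last claim take $m=\min_c x_c$. □

The matrix $\Delta\Delta^\top$ is tridiagonal, with diagonal entries $2$ and adjacent entries $-1$. Its determinant is $d$, and its eigenvalues are $\sigma_l^2$ with $\sigma_l=2\sin\{\pi l/(2d)\}$, $l=1,\dots,k$. Write $\Delta=\sum_l\sigma_lg_lh_l^\top$ for a singular value decomposition. The $h_l$ form an orthonormal basis of $\mathbf 1^\perp$.

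**Lemma 2.** *Let $J$ be invertible and put $\gamma_l=h_l^\top Mh_l$. Then*

$$\sum_l\gamma_l=d\,\mathbb E\operatorname{var}(u),\qquad \det J\le d\prod_l\gamma_l,\qquad \operatorname{tr}J^{-1}\ge\sum_l\frac1{\sigma_l^2\gamma_l}.$$

*Proof.* The identity is Parseval's formula on $\mathbf 1^\perp$. In the basis $(g_l)$, the diagonal entries of $J$ are $\sigma_l^2\gamma_l$. Hadamard's inequality gives the second claim. The third follows from $g^\top J^{-1}g\ge1/(g^\top Jg)$ for unit vectors $g$. □

**Lemma 3.** *Let $0\le\beta<1$. Let $K_\beta$ be the set of $(m,t)$ for which $x=1+(1-\beta)t$ and $y=1-\beta t$ both lie in $[m,e^\varepsilon m]$. Over finitely supported laws on $K_\beta$ with $\mathbb Et=0$,*

$$\max\ \mathbb E[(x-m)(e^\varepsilon m-x)]=1/\nu_\beta,$$

*and a two-point law attains the maximum.*

*Proof.* Since $\beta x+(1-\beta)y=1$, the set $K_\beta$ is a compact polygon on which $e^{-\varepsilon}\le m\le1$. Use $(m,x)$ as affine coordinates and put $g=(x-m)(e^\varepsilon m-x)$.

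Consider a ray from the origin that meets $K_\beta$. On it, $g$ is a nonnegative multiple of $m^2$ and is therefore convex. The constraints on $x$ hold along the whole ray, so its intersection with $K_\beta$ ends where $y=m$ or $y=e^\varepsilon m$. Replace each support point by a mean-preserving mixture of these endpoints. This preserves $\mathbb Et$ and does not decrease $\mathbb Eg$.

On the edge $y=m$,

$$g=t(\theta-at),\qquad 0\le t\le\theta/a.$$

On the edge $y=e^\varepsilon m$, writing $s=-t$,

$$g=s(\theta e^{-\varepsilon}-bs),\qquad 0\le s\le s_0:=\theta e^{-\varepsilon}/b.$$

Both functions are concave, so the mass on each edge may be collapsed to one point. Apart from cases of value zero, the condition $\mathbb Et=0$ gives these two points the weights $s/(s+t)$ and $t/(s+t)$. It remains to maximize

$$G(s,t)=\frac{st}{s+t}\,(2\sinh\varepsilon-at-bs).$$

Put $h=st/(s+t)$. By Cauchy–Schwarz, $at+bs\ge h(\sqrt a+\sqrt b)^2$. Hence $G\le\sinh^2\varepsilon/(\sqrt a+\sqrt b)^2$, with equality at

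$$t\sqrt a=s\sqrt b=\frac{\sinh\varepsilon}{\sqrt a+\sqrt b}.$$

At this point $at\le\sinh\varepsilon\le\theta$. The remaining constraint $s\le s_0$ is equivalent to $\theta^2b\le4a$. Since $a+e^\varepsilon b=e^\varepsilon+1$, this is the first condition in (6).

Suppose that condition fails. Because $\log G$ is concave where $G>0$, the constrained maximum has $s=s_0=\theta/(e^\varepsilon+1-a)$. There $G=s_0t(\theta-at)/(s_0+t)$, whose maximum over $0\le t\le\theta/a$ is

$$s_0\big(\sqrt{\theta+as_0}-\sqrt{as_0}\big)^2=\frac{\theta^2}{(\sqrt{e^\varepsilon+1}+\sqrt a)^2}.\qquad\square$$

### A.2 Proof of Proposition 1

Let $B$ be the $d\times d$ matrix with first row $p^\top$ and remaining rows $\Delta$. The vector $p-\boldsymbol e_0$ lies in the row space of $\Delta$. Replacing the first row by $\boldsymbol e_0^\top$ therefore preserves the determinant, and gives a triangular matrix with diagonal entries $\pm1$. So $|\det B|=1$. By (1),

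$$BMB^\top=\operatorname{diag}(1,J),$$

and hence $\det M=\det J$.

Unbiasedness means $\mathbb E[\phi u^\top]=I$. It implies that $u^\top z=0$ almost surely only for $z=0$, so $M$ is invertible. Conversely, if $M$ is invertible, then $\phi^*=M^{-1}u$ is bounded and unbiased.

For any unbiased $\phi$, the difference $\zeta=\phi-\phi^*$ satisfies $\mathbb E[\zeta u^\top]=0$, and also $\mathbb E\zeta=\mathbb E[\zeta u^\top]p=0$. So the second-moment and covariance matrices of $\phi$ dominate those of $\phi^*$. We have $\mathbb E[\phi^*\phi^{*\top}]=M^{-1}$ and

$$\phi^*=B^\top\operatorname{diag}(1,J^{-1})Bu=p+\Delta^\top J^{-1}\Delta u.$$

Thus $P\phi^*=Pp+J^{-1}\Delta u$, which has covariance $J^{-1}$.

Finally, $\mathcal U$ is compact, so the laws satisfying (1) form a weakly compact set. The attainable matrices $M$ therefore form a compact set. Hence both $V_*$ and $A_*$ are attained. □

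### A.3 Proof of Proposition 2

Let $\mathbb P_0$ be the law under which $l$ has probabilities $\lambda_l$ and, given $l$, the $Z_i$ are independent Bernoulli variables with means $q_i^l$. Put $v_i=m^l(1+\theta Z_i)$. Since $m^l(1+\theta q_c^l)=w_c^l$, the report on input $c$ has density $v_c$ with respect to $\mathbb P_0$. All $v_c$ lie in $\{m^l,e^\varepsilon m^l\}$, which proves privacy.

Under $\mathbb P_0$ and given $l$, the variables $\xi_i=v_i-w_i^l$ are independent and centered. They satisfy $|\xi_i|\le\theta$ and have variances $(w_i^l-m^l)(e^\varepsilon m^l-w_i^l)$. Since $\phi_i=\xi_i/I_i$, we get $\mathbb E_0[\phi_iv_c]=\mathbf 1\{i=c\}$. So the decoder is unbiased, and it is bounded because there are finitely many reports.

When $C\sim p$, the report has density $p^\top v=1+p^\top\xi$. Therefore

$$\mathbb E[\phi_i\phi_j]=\frac{\mathbb E_0[\xi_i\xi_j(1+p^\top\xi)]}{I_iI_j}=\mathbf 1\{i=j\}\,\frac{I_i+p_i\mathbb E_0\xi_i^3}{I_i^2}.$$

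The diagonal entries are at most $(1+\theta p_i)/I_i$.

The prefix sums are a linear image of $(\phi_0,\dots,\phi_{k-1})$ with determinant one. Hence

$$\det\Sigma_{\mathcal O}\le\prod_{i<k}\frac{1+\theta p_i}{I_i}\le e^\theta\,\frac{\theta^2}4\prod_{i=0}^kI_i^{-1}.$$

For the constant design, $\mathbb E_0\xi_i^3=2/\nu^2$, so $\operatorname{Cov}(\phi)=\operatorname{diag}(\nu+2p_i)-pp^\top$. As $pp^\top\preceq\operatorname{diag}(p)$, this matrix lies between $\nu I$ and $\operatorname{diag}(\nu+2p_i)$. The arithmetic–geometric mean (AM–GM) inequality gives $\nu\le V(\mathrm{OUE})\le\nu+2/k$. □

### A.4 Proof of Theorem 1

We exhibit an explicit optimality certificate of the kind used by Kiefer and Wolfowitz [8], and check it on the staircase vectors of [6].

For $S\subseteq\{0,\dots,k\}$, put $v_S=\mathbf 1+\theta\mathbf 1_S$, $p_S=\sum_{c\in S}p_c$ and $u_S=v_S/(1+\theta p_S)$. If $x\in\mathcal U$, then $x/\min_c x_c$ lies in the cube $[1,e^\varepsilon]^d$. So $x$ is a nonnegative combination of the $u_S$, and the coefficients sum to one because $p^\top x=1$. Thus every point of $\mathcal U$ is a convex combination of the $u_S$.

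Let $N=d+\theta=e^\varepsilon+k$, and let $H=\theta I+\mathbf 1\mathbf 1^\top$, whose columns are the $v_{\{c\}}$. The matrix $M$ of kRR is

$$M_0=H\operatorname{diag}\Big\{\frac1{N(1+\theta p_c)}\Big\}H.$$

Since $H$ is invertible, kRR has a unique unbiased decoder, and so $\det\Sigma_{\mathrm{kRR}}=1/\det M_0$. Using $\det H=\theta^kN$ gives the formula in the theorem.

Define the strictly convex function

$$\psi(x)=x^\top M_0^{-1}x-\mathbf 1^\top x.$$

By (1), every randomizer satisfies

$$\operatorname{tr}(M_0^{-1}M)=d+\mathbb E\psi(u). \tag{7}$$

Let $s=|S|$. Then $H^{-1}v_S=\mathbf 1_S-\frac{s-1}N\mathbf 1$. Since $\sum_c(1+\theta p_c)=N$,

$$v_S^\top M_0^{-1}v_S=(s+\theta p_S)(N-2s+2)+(s-1)^2.$$

Subtracting $(1+\theta p_S)\mathbf 1^\top v_S=(1+\theta p_S)(d+\theta s)$ yields

$$(1+\theta p_S)^2\,\psi(u_S)=(s-1)\big\{k-s-(e^{2\varepsilon}-1)p_S\big\}. \tag{8}$$

*Sufficiency.* The right side of (8) is negative for $s=0$ and zero for $s=1$. For $s\ge2$ we have $k-s\le k-2$ and $p_S\ge p_{(1)}+p_{(2)}$, so it is nonpositive under (5). By convexity, $\psi\le0$ on $\mathcal U$. Then (7) and AM–GM, applied to the eigenvalues of $M_0^{-1}M$, give $\det M\le\det M_0$.

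*Uniqueness.* If (5) is strict, strict convexity shows that $\psi$ vanishes on $\mathcal U$ only at the points $u_{\{c\}}$. An optimal randomizer has $\mathbb E\psi(u)=0$, so $u$ is supported on these points. They are linearly independent, so $\mathbb Eu=\mathbf 1$ determines their probabilities.

*Necessity.* Suppose (5) fails, and let $S$ consist of the two smallest cells. Then $\psi(u_S)>0$. Let $M_1$ be the matrix of randomized response on the $k$ labels obtained by merging these two cells. Its likelihood vector equals $u_S$ with positive probability, and otherwise equals some $u_{\{c\}}$. By (7),

$$\frac{\mathrm d}{\mathrm dt}\log\det\{(1-t)M_0+tM_1\}\Big|_{t=0}=\operatorname{tr}(M_0^{-1}M_1)-d>0.$$

For small $t>0$, this mixture with its best decoder improves on kRR. □

### A.5 Proof of Theorem 2

Proposition 2 and (4) give $\log V_*\le\log\Lambda(p)+C_\varepsilon/k$. For the reverse inequality we extract a design from an arbitrary randomizer.

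*Step 1: conditioning on the smallest likelihood.* Let $\mu=\min_cu_c\in[e^{-\varepsilon},1]$, and fix an integer $1\le r\le d$. Divide $[e^{-\varepsilon},1]$ into $r$ intervals of length at most $1/r$, and let $l$ index the interval containing $\mu$. Put

$$m=\mathbb E[\mu\mid l],\qquad w=\mathbb E[u\mid l].$$

Then $(m,w)$ satisfies (2), and

$$M=\mathbb E[ww^\top]+R,\qquad R=\mathbb E[(u-w)(u-w)^\top].$$

The product $(u_c-\mu)(e^\varepsilon\mu-u_c)$ is nonnegative. Expanding its expectation around the conditional means gives

$$0\le I_c-R_{cc}+(e^\varepsilon+1)\,\mathbb E[(u_c-w_c)(\mu-m)]-e^\varepsilon\,\mathbb E(\mu-m)^2.$$

We have $|u_c-w_c|\le e^\varepsilon$ and $|\mu-m|\le1/r$. With $\kappa=e^\varepsilon(e^\varepsilon+1)$, it follows that

$$R_{cc}\le\delta_c:=I_c+\kappa/r.$$

Mix this design with the constant design, with weights proportional to $1$ and $\kappa\nu/r$. The mixture has the values $\delta_c/(1+\kappa\nu/r)$ in place of $I_c$. By the definition of $\Lambda$,

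$$\prod_c\delta_c\le(1+\kappa\nu/r)^d\,\Lambda(p)^{-d}. \tag{9}$$

*Step 2: removing the low-rank part.* Let $\Gamma=\operatorname{diag}(\delta_c^{-1/2})$ and $\widetilde M=\Gamma M\Gamma$. Since $M_{cc}\le e^{2\varepsilon}\le\kappa$ and $\delta_c\ge\kappa/r$, we have $\operatorname{tr}\widetilde M\le dr$.

The vector $\Gamma w$ takes at most $r$ values. Choose an orthonormal basis whose last $d-r$ members are orthogonal to all of them. In this basis, the last $d-r$ diagonal entries of $\widetilde M$ sum to at most $\operatorname{tr}(\Gamma R\Gamma)\le d$. Each of the first $r$ is at most $dr$. By Hadamard's inequality and AM–GM,

$$\det\widetilde M\le(dr)^r\Big(\frac d{d-r}\Big)^{d-r}\le(ed^2)^r,$$

where the second factor is read as one if $r=d$. Combining this with (9),

$$\frac1d\log\det M\le-\log\Lambda(p)+\frac{\kappa\nu}r+\frac{r\log(ed^2)}d.$$

Take $r=\lceil\sqrt{d/\log d}\rceil$. Proposition 1 and (4) now give the first assertion.

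*Step 3: prescribed values of $m$.* Let $r$ now be the even integer in the statement, and take any design $(m,w)$. The interval

$$(1-1/r)\,m+r^{-1}[e^{-\varepsilon},1]$$

lies in $[e^{-\varepsilon},1]$, and its length equals the spacing of the prescribed points. It therefore contains one of them, say $m'$. Put $w'=(1-1/r)w+\mathbf 1/r$. Then $(m',w')$ satisfies (2), and $I'_c\ge I_c-C_\varepsilon/r$ for every $c$.

Since $r$ is even, $m_0$ is a prescribed point. Mix $(m',w')$ with the constant design, with weights proportional to $1$ and $C_\varepsilon\nu/r$. The result has $I''_c\ge I_c/(1+C_\varepsilon\nu/r)$. Finally, average the vectors $w$ that share a value of $m$. By concavity this does not decrease any $I''_c$.

The restricted program therefore loses at most a factor $1+C_\varepsilon\nu/r$ in (3). Proposition 2 and the first assertion complete the proof. □

### A.6 Proof of Theorem 3

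*Below the threshold.* Take any design. Since $p^\top w=1$, Cauchy–Schwarz gives

$$(1-\bar w)^2=\big\{(p-\mathbf 1/d)^\top(w-\bar w\mathbf 1)\big\}^2\le\chi^2(p)\operatorname{var}(w).$$

As $\mathbb E\bar w=1$, this implies $\mathbb E\bar w^2\le1+\chi^2(p)\,\mathbb E\operatorname{var}(w)$. By Lemma 1,

$$\frac1d\sum_cI_c\le\frac1\nu+\Big\{\frac{\chi^2(p)}\nu-1\Big\}\mathbb E\operatorname{var}(w).$$

If $\chi^2(p)\le\nu$, then AM–GM and (4) give $\Lambda(p)=\nu$. For $\tau_j=T(j/d)$, Jensen's inequality gives $\chi^2(p)\le\chi^2(T)$. Part (ii) follows from Theorem 2.

*Above the threshold.* Let $z\in\mathbb R^d$ satisfy $\bar z=0$, $\operatorname{var}(z)=1$ and $\|z\|_\infty\le K$. Put $\rho=p^\top z$. With a fair random sign $\xi$ and $t>0$, define

$$w_c=1+t\xi(z_c-\rho),\qquad m=m_0(1-t\xi\rho).$$

Then $p^\top w=1$ and $\mathbb Ew=\mathbf 1$. Since $m_0<1<e^\varepsilon m_0$, this is a design for all $t$ below a bound depending only on $\varepsilon$ and $K$.

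Here $m=m_0\bar w$ and $w_c=\bar w+t\xi z_c$, so

$$\nu(w_c-m)(e^\varepsilon m-w_c)=\bar w^2+2t\xi z_c\bar w-\nu t^2z_c^2.$$

Taking expectations gives $\nu I_c=1+t^2(\rho^2-2\rho z_c-\nu z_c^2)$. Consequently,

$$\frac1d\sum_c\log(\nu I_c)=t^2(\rho^2-\nu)+O(t^4), \tag{10}$$

where the implied constant depends only on $\varepsilon$ and $K$.

If $\chi^2(p)>\nu$, take $z=(dp-\mathbf 1)/\sqrt{\chi^2(p)}$. Then $\rho^2=\chi^2(p)$, and (10) with small $t$ shows that $\Lambda(p)<\nu$. This proves the first assertion.

Now suppose $\chi^2(T)>\nu$. There is a continuous $g$ on $[0,1]$ with

$$\int g=0,\qquad \int g^2=1,\qquad \Big(\int g\,\mathrm dT\Big)^2>\nu.$$

Otherwise, by the Riesz representation theorem, $\mathrm dT-\mathrm dx$ would have a density of squared $L^2$ norm at most $\nu$.

Obtain $z$ by centering and rescaling the vector with entries $g(c/d)$. For large $d$ these vectors are uniformly bounded, and $\rho\to\int g\,\mathrm dT$. One fixed small $t$ therefore keeps (10) above a positive constant. Proposition 2 gives (iii).

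*Symmetric randomizers.* Let $v$ be the likelihood vector under the uniform label law, and let $\mathbb E_0$ be the corresponding expectation. Then $\bar v=1$, and $\operatorname{var}(v)\le1/\nu$ by Lemma 1. Under $C\sim p$, the report has density $p^\top v$, and $u=v/p^\top v$. Hence

$$\mathbb E\operatorname{var}(u)=\mathbb E_0\frac{\operatorname{var}(v)}{p^\top v}\le\frac1\nu\,\mathbb E_0\frac1{p^\top v}.$$

By exchangeability, the covariance matrix of $v$ is a multiple of the projection onto $\mathbf 1^\perp$. Its trace is at most $d/\nu$. Therefore $p^\top v$ has mean one and variance at most $\chi^2(p)/(k\nu)$. Using $p^\top v\ge e^{-\varepsilon}$ and the identity $1/x=2-x+(x-1)^2/x$, we obtain

$$\mathbb E_0\frac1{p^\top v}\le1+\frac{e^\varepsilon\chi^2(p)}{k\nu}.$$

The right side tends to one, because $\chi^2(p)\le d\max_cp_c$ and $T$ is uniformly continuous. Lemma 2 and AM–GM now give $(\det J)^{1/k}\le\{1+o(1)\}/\nu$, uniformly over symmetric randomizers. Together with Propositions 1 and 2, this proves (i). □

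### A.7 Proof of Theorem 4

Let $S$ be the set of equal cells and put $\beta_k=p_S$. For large $k$ we have $\beta_k<1$.

*Lower bound.* Given a design, let $x$ be the average of $w_c$ over $S$, and let $y$ be its $p$-weighted average over the other cells. Then $\beta_kx+(1-\beta_k)y=1$. So $(m,x-y)\in K_{\beta_k}$, and $\mathbb E(x-y)=0$. By concavity and Lemma 3,

$$\frac1{|S|}\sum_{c\in S}I_c\le\mathbb E[(x-m)(e^\varepsilon m-x)]\le\frac1{\nu_{\beta_k}}.$$

The other $o(k)$ cells have $I_c\le\theta^2/4$. By AM–GM, $\liminf\Lambda(p)\ge\nu_\beta$.

*Upper bound.* Take the maximizing law of Lemma 3 for $\beta_k$. Set $w_c=x$ on $S$ and $w_c=y$ elsewhere. This is a design. Mix it with the constant design, giving the latter weight $\eta\in(0,1)$. Then $I_c\ge(1-\eta)/\nu_{\beta_k}$ on $S$, and $I_c\ge\eta/\nu$ elsewhere. Hence $\limsup\Lambda(p)\le\nu_\beta/(1-\eta)$. Letting $\eta\to0$ and applying Theorem 2 gives $V_*\to\nu_\beta$.

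*Comparison with $\nu$.* Put $\zeta=\theta^2e^{-\varepsilon}$, so that $\nu=(4+\zeta)/\sinh^2\varepsilon$. In the first case of (6),

$$(\sqrt a+\sqrt b)^2=2+\beta\zeta+2\sqrt{1+\beta(1-\beta)\zeta}\le4+\beta(2-\beta)\zeta<4+\zeta.$$

In the second case, $\sqrt a<\theta/\sqrt{e^\varepsilon+1}$, and so

$$\sqrt a+\sqrt{e^\varepsilon+1}<\frac{2e^\varepsilon}{\sqrt{e^\varepsilon+1}}<2e^{\varepsilon/2}.$$

In both cases $\nu_\beta<\nu$.

*The universal bound.* For every grid, design and cell, $(m,w_c-1)\in K_0$ and $\mathbb E(w_c-1)=0$. Lemma 3 gives $I_c\le1/\nu_0$, so $\Lambda(p)\ge\nu_0$. Finally,

$$\frac\nu{\nu_0}=\begin{cases}\cosh^2(\varepsilon/2), & e^\varepsilon\le3,\\[1mm] 4e^\varepsilon\big/\big(1+\sqrt{e^\varepsilon+1}\big)^2, & e^\varepsilon>3.\end{cases}$$

This ratio is less than four and tends to four. □

### A.8 Proof of Theorem 5

Let $J_V$ and $J_A$ belong to optimal randomizers for the two criteria. Their public mixture has $J=tJ_V+(1-t)J_A$, which dominates both $tJ_V$ and $(1-t)J_A$. Proposition 1 gives the first assertion.

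For the second, put $a_k=\nu\log^2k/\pi^2$. Proposition 2 gives $V_*\le\nu+2/k$. It is therefore enough to prove that

$$\frac\nu{V(\mathcal O)}+\frac{a_k}{A(\mathcal O)}\le1+o(1)\quad\text{uniformly in }\mathcal O, \tag{11}$$

and that $A_*\le\{1+o(1)\}a_k$.

*Step 1: the two criteria use different frequencies.* On the uniform grid $\bar u=1$, so Lemmas 1 and 2 give $\sum_l\gamma_l\le d/\nu$. Let $r=\lfloor k/\log k\rfloor$, and define $x\in(0,1)$ by $\sum_{l\le r}\gamma_l=xd/\nu$.

Since $\sigma_l\le\pi l/d$, Lemma 2 and Cauchy–Schwarz give

$$kA(\mathcal O)\ge\frac{\big(\sum_{l\le r}\sigma_l^{-1}\big)^2}{\sum_{l\le r}\gamma_l}\ge\frac{d\,\nu\log^2r}{\pi^2x}.$$

Thus $a_k/A(\mathcal O)\le x+o(1)$.

Next apply AM–GM separately to the indices $l\le r$ and $l>r$:

$$\frac\nu{V(\mathcal O)}\le d^{1/k}\Big(\frac dr\Big)^{r/k}\Big\{\frac{(1-x)d}{k-r}\Big\}^{1-r/k}.$$

We have $r/k\to0$ and $(1-x)^{1-r/k}\le1-x+r/k$. So the right side is at most $1-x+o(1)$. Neither error term depends on the oracle, which proves (11).

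*Step 2: an oracle attaining $a_k$.* We use a variant of the hierarchical method [2] with all block lengths and random offsets. Fix $\eta\in(0,1/2)$, and put $L=\lceil\eta d\rceil$ and $H_L=\sum_{\ell\le L}1/\ell$. Publicly draw $\ell\in\{1,\dots,L\}$ with probability $1/(\ell H_L)$. Cut the integers into blocks of length $\ell$, with a public uniform offset. Each user applies OUE to the block containing their label, among the blocks that meet $\{0,\dots,k\}$.

Each block has probability at most $L/d$. Apply Propositions 1 and 2 to the block labels. Conditionally on the partition, every $z\in\mathbb R^d$ satisfies

$$z^\top Mz\ge\frac1{\nu(1+\theta L/d)}\sum_{\text{blocks }B}\Big(\sum_{c\in B}z_c\Big)^2.$$

Take $z=\Delta^\top y$, and extend $y\in\mathbb R^k$ by zero to $\mathbb Z$. Then $z_c=y_{c+1}-y_c$, so the block starting at $i$ contributes $(y_{i+\ell}-y_i)^2$. Averaging over the partition and applying Parseval's formula,

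$$\nu(1+\theta L/d)H_L\;y^\top Jy\ \ge\ \sum_{\ell\le L}\frac1{\ell^2}\sum_{i\in\mathbb Z}(y_{i+\ell}-y_i)^2=\frac1\pi\int_0^\pi g(\omega)|\widehat y(\omega)|^2\,\mathrm d\omega. \tag{12}$$

Here $\widehat y(\omega)=\sum_jy_je^{-\mathrm ij\omega}$ and $g(\omega)=4\sum_{\ell\le L}\ell^{-2}\sin^2(\ell\omega/2)$.

On $[0,\pi]$ the untruncated series equals $\pi\omega-\omega^2/2$, and its tail beyond $L$ is at most $4/L$. Hence

$$g(\omega)\ge\omega(\pi-\eta-\omega/2)\qquad\text{for }\ 4/(\eta^2d)\le\omega\le\pi.$$

For $\eta/d\le\omega\le4/(\eta^2d)$, each term of $g$ with $\ell\le\eta^2d/4$ is at least $\omega^2/2$. So $g(\omega)\ge c_\eta/d$ on this range, for large $d$ and some $c_\eta>0$. The two bounds give

$$\int_{\eta/d}^\pi\frac{\mathrm d\omega}{g(\omega)}\le\frac{\log d}{\pi-\eta}+O_\eta(1). \tag{13}$$

Since $|\widehat y|\le d\|y\|_\infty$, Fourier inversion and Cauchy–Schwarz yield

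$$\|y\|_\infty\le\frac\eta\pi\|y\|_\infty+\Big(\frac1\pi\int_{\eta/d}^\pi\frac1g\Big)^{1/2}\Big(\frac1\pi\int_0^\pi g|\widehat y|^2\Big)^{1/2}.$$

Combining this with (12) and (13), we obtain for every $j$

$$(J^{-1})_{jj}=\sup_{y\ne0}\frac{y_j^2}{y^\top Jy}\le\frac{\nu(1+\theta L/d)\,H_L\,\{\log d+O_\eta(1)\}}{(1-\eta/\pi)^2\,\pi(\pi-\eta)}.$$

Finally, $H_L\le1+\log d$. Use the best decoder, let $k\to\infty$, and then let $\eta\to0$. This gives $\limsup A_*/a_k\le1$ and proves the theorem. Together with (11), it also gives $A_*\sim a_k$. □
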